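# Self-concordance along lines does not control the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Bach's analysis of logistic regression rests on convex functions whose third derivative along every line is at most $R$ times the second. This condition was stated to be equivalent to what is now called quasi-self-concordance, and thus to make the Hessian stable on balls of radius $1/R$. We show that it is not: the matrix softmax is a counterexample, already for $2\times2$ matrices. We then measure the gap in three ways. Over a step of length $1/R$, a Hessian with condition number $\kappa$ can change by a factor of order $\kappa/\log\kappa$, and no more. The largest eigenvalue of an $n\times n$ matrix has optimal smoothing error of order $(\log n)/R$ under the condition along lines, but $\sqrt n/R$ under quasi-self-concordance. Finally, for deterministic methods using $T$ gradients and a fixed number $m$ of Hessians, the optimal error under the condition along lines is $T^{-2m}$ up to logarithmic factors, while under quasi-self-concordance one Hessian gives exponential convergence.

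## 1 Introduction

Many results in statistics and optimization come from comparing a convex function with its quadratic model. For self-concordant functions [2], an assumption on the restrictions to lines suffices to compare the full Hessians at nearby points. The reason is algebraic: on a Euclidean ball, a symmetric trilinear form attains its maximum on the diagonal.

To cover the logistic loss, Bach [1] introduced the condition $|g'''(t)|\le R\|v\|\,g''(t)$ for all restrictions $g(t)=F(w+tv)$. His Proposition 1 derives from it expansions of $F$, $F'$ and $F''$, and his Proposition 2 describes Newton's method. The proofs pass through a bound on mixed third derivatives, which Appendix A of [1] states to be equivalent, by analogy with [2]. Both forms have since been used as definitions, the one along lines in [3] and the mixed one in [4, 5, 6, 7]. The mixed form is now called *quasi-self-concordance*.

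The analogy fails because the new condition involves two norms, the Euclidean one and that of the Hessian. A similar distinction is known on manifolds, where the third derivative is not symmetric [9], but we know of no earlier example separating the two forms of Bach's condition. In this paper, we give such examples and determine how much of the theory can be recovered from the condition along lines. The logistic objective satisfies both forms, so the statistical theorems of [1] are not affected.

In Section 2, we show that the expansions of $F'$ and $F''$ in [1, Proposition 1] fail under the stated assumption, and we find their optimal replacements. We also show that the result on Newton's method survives with a smaller threshold. The next two sections show that the gap cannot be closed by approximating the function (Section 3) or by changing the algorithm (Section 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm on the space $\mathbb S^n$ of real symmetric matrices, and $\|\cdot\|_{\rm op}$ for the operator norm. Functions $F$ are convex and three times continuously differentiable, and $\|v\|_w^2=v^\top F''(w)v$. The function $\varphi(t)=(e^t-t-1)/t^2$ is positive and increasing. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

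## 2 Taylor expansions along lines

### 2.1 Two controls of the third derivative

Given $R>0$, we consider the following conditions, required for all $w,v,z\in\mathbb R^p$:

- **(L)** *Control along lines*: $|F'''(w)[v,v,v]|\le R\|v\|\,\|v\|_w^2$.
- **(Q)** *Quasi-self-concordance*: $|F'''(w)[v,z,z]|\le R\|v\|\,\|z\|_w^2$.

Both are preserved by sums and positive multiples. Condition (Q) implies (L), and is equivalent to $F''(w+v)\preccurlyeq e^{R\|v\|}F''(w)$ for all $w,v$. Condition (L) gives $|\log g''(t)-\log g''(0)|\le R\|v\||t|$ on every line where $g''$ is not identically zero. Integrating twice yields [1, Eqs. (3)–(4)]:

$$
\varphi(-R\|v\|)\|v\|_w^2\ \le\ F(w+v)-F(w)-v^\top F'(w)\ \le\ \varphi(R\|v\|)\|v\|_w^2. \tag{1}
$$

The other two inequalities of [1, Proposition 1] concern the ratios

$$
\mathsf G=\frac{z^\top[F'(w+v)-F'(w)-F''(w)v]}{\|z\|_w\|v\|_w},\qquad \mathsf H=\frac{\|z\|_{w+v}^2}{\|z\|_w^2}.
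$$

They state that $\mathsf G\le r\varphi(r)$ and $e^{-r}\le\mathsf H\le e^r$, where $r=R\|v\|$. They are correct under (Q).

### 2.2 Separating examples

Let $\ell(u)=\log(e^{u/2}+e^{-u/2})$ be the symmetric logistic loss. The propositions of this section are proved in Appendix A.

**Proposition 1 (Separation).**

(a) *The matrix softmax $X\mapsto\log\operatorname{tr}e^X$ satisfies* (L) *on $\mathbb S^n$ with $R=\sqrt2$.*

(b) *The function $F(w)=\ell(\|w\|)$ satisfies* (L) *on $\mathbb R^2$ with $R=1$. For every $r>0$, both $\mathsf G$ and $\mathsf H$ are unbounded over $w$, $z$ and $\|v\|=r$. Hence* (Q) *fails for every finite constant.*

For instance, between $(10,0)$ and $(10,1)$, the curvature of $\ell(\|w\|)$ in the first coordinate is multiplied by more than $10$, whereas (Q) would allow a factor $e$. The function in (b) is a restriction of the $2\times2$ matrix softmax, so the latter also violates (Q). An inequality of the type in (a) appears in Li and Cevher [11]; we deduce it from Stahl's theorem [10].

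### 2.3 Optimal expansions of the gradient and the Hessian

Convexity transfers some information from one line to another.

**Proposition 2 (Expansions under (L)).** *Assume* (L), *$R\|v\|\le2$ and $R\|z\|=1$. For all $t>0$,*

$$
t\,\big|z^\top[F'(w+v)-F'(w)]\big|+(e^{-t}+t-1)\|z\|_{w+v}^2\ \le\ 7\|v\|_w^2+2t^2\varphi(2t)\|z\|_w^2. \tag{2}
$$

*In particular,*

$$
F''(w+v)\preccurlyeq20\big(F''(w)+R^2\|v\|_w^2\,I\big). \tag{3}
$$

Thus the Hessian is stable only above the level $R^2\|v\|_w^2$. To see what happens below that level, let $\mathcal G(\kappa,r)$ and $\mathcal H(\kappa,r)$ be the suprema of $\mathsf G$ and $\mathsf H$. They are taken over all dimensions, all $F$ satisfying (L), all $w$ where $F''(w)$ is positive definite with condition number at most $\kappa$, and all nonzero $v,z$ with $R\|v\|\le r$. The next theorem shows that Eq. (2) is optimal (see proof in Appendix B).

**Theorem 1 (Optimal distortion).** *For $r\in(0,1]$ and $\kappa\ge\max\{C,r^{-4}\}$,*

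$$
\mathcal G(\kappa,r)\asymp\frac{r\sqrt\kappa}{\log\kappa},\qquad \mathcal H(\kappa,r)\asymp\frac{r^2\kappa}{\log\kappa}.
$$

*Both lower bounds are attained by one infinitely differentiable function on $\mathbb R^2$, depending only on $\kappa$.*

After a step of length $1/R$, the flattest direction may therefore be as curved as the steepest one was, up to a logarithm.

### 2.4 Newton's method

Let $\lambda(w)$ be the smallest eigenvalue of $F''(w)$. When it is positive, let $\nu(w)=\|F''(w)^{-1/2}F'(w)\|$ be the Newton decrement, $\delta(w)=R\nu(w)/\lambda(w)^{1/2}$, and $w^+=w-F''(w)^{-1}F'(w)$.

**Proposition 3 (Newton's method under (L)).** *Assume* (L), *$\lambda(w)>0$ and $\delta(w)\le1/4$. Then $F$ has a unique minimizer $w^*$, and*

$$
\|w-w^*\|_w\le4\nu(w),\qquad \delta(w^+)\le\delta(w)^2,\qquad \|w^+-w^*\|_w\le4\delta(w)\nu(w).
$$

These are the conclusions of [1, Proposition 2], with the threshold $1/2$ replaced by $1/4$. They survive because, for the Newton step, the additive term in Eq. (3) is smaller than $\lambda(w)$.

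## 3 Application to the largest eigenvalue

One could hope that a function satisfying (L) is always uniformly close to one satisfying (Q) with a comparable constant. We show that this fails for the matrix softmax, the usual smoothing of $\lambda_{\max}$ in semidefinite optimization [12].

We call $F:\mathbb S^n\to\mathbb R$ a *$\Delta$-smoothing* if $\lambda_{\max}\le F\le\lambda_{\max}+\Delta$. The product $R\Delta$ is unchanged when $F(X)$ is replaced by $F(\beta X)/\beta$. Let $\omega_{\rm L}(n)$ and $\omega_{\rm Q}(n)$ be its infima over smoothings satisfying (L) and (Q), respectively (see proof in Appendix C).

**Theorem 2 (Smoothing the largest eigenvalue).** *For all $n\ge2$,*

$$
\log n-1+\frac1n\le\omega_{\rm L}(n)\le\sqrt2\log n,\qquad \frac{\sqrt{n-1}}{32}\le\omega_{\rm Q}(n)\le12\sqrt n.
$$

*More generally, let $F$ be any $\Delta$-smoothing and let $0<r\le\Delta$. If $F''(X+V)\preccurlyeq KF''(X)$ for all $X$ and all $\|V\|\le r$, then*

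$$
K\ge\frac{(n-1)r^2}{550\,\Delta^2}. \tag{4}
$$

**Comparison with the largest coordinate.** For vectors, the softmax satisfies (Q) with $R\Delta=O(\log n)$, even for the $\ell_\infty$-norm. This is the basis of the algorithm for $\ell_\infty$-regression in [6]. Theorem 2 shows that no smoothing has the analogous property for matrices.

**Choice of norm and domain.** The proof of Eq. (4) uses only perturbations of rank two and matrices with $\|X\|_{\rm op}\le6\Delta$. Restricting the domain to this ball therefore does not help. Up to constants, all four bounds also hold when (L) and (Q) are written with the operator norm. The function attaining the order $\sqrt n$ is the potential of Allen-Zhu, Liao and Orecchia [13], which is thus optimal among quasi-self-concordant smoothings.

## 4 Minimization with few Hessians

Under (Q), one Hessian is a good preconditioner on a whole ball of radius $1/R$. This is how the ball oracle of [6] is implemented. We now show that no deterministic method achieves the same under (L).

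We consider functions with $R=1$, a minimizer in the unit ball, and $F(0)-\min F\le1$. A deterministic method makes $T$ adaptive queries anywhere in $\mathbb R^p$ and then outputs a point $\hat w$. Each query returns the value and the gradient. At most $m$ of them, chosen by the method, also return the Hessian. Let $E_{\rm L}(m,T)$ and $E_{\rm Q}(m,T)$ be the smallest bounds on $F(\hat w)-\min F$ that can be guaranteed in every dimension under (L) and (Q), respectively (see proof in Appendix D).

**Theorem 3 (Oracle separation).** *For all $1\le m\le T$, we have $E_{\rm Q}(1,T)\le(1-e^{-2})^T$, while*

$$
\left(\frac{c}{T^2\,m^9\log^6(2T)}\right)^m\ \le\ E_{\rm L}(m,T)\ \le\ \left(\frac{75m}{T}\right)^{2m}.
$$

For fixed $m$, accuracy $\varepsilon$ thus costs $\varepsilon^{-1/(2m)+o(1)}$ gradients under (L), against $O(\log(1/\varepsilon))$ under (Q). If the number of gradients is polynomial in $\log(1/\varepsilon)$, then (L) requires at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ Hessians.

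**Relationship to previous work.** Karimireddy, Stich and Jaggi [8] prove linear convergence of Newton-type methods that recompute the Hessian at each step. Their stability assumption is weaker than that of [6], whose authors note that a variant of their algorithm also works under it. This agrees with Theorem 3, whose upper bound is exponential when $m$ is a small multiple of $T$. The difference between the assumptions lies in the number of Hessians. Reuse of Hessians has also been studied for the different class of functions with Lipschitz Hessian [17, 18]. Our lower bound uses the classical resisting oracle and tridiagonal quadratic [15, 16]. The new ingredient is a curvature term that hides one quadratic problem and vanishes once another has been solved, which (Q) forbids.

## 5 Conclusion

The condition along lines of [1] gives the expansions of function values and the local behavior of Newton's method, and it covers the matrix softmax. It gives almost no multiplicative control of the Hessian. Results that need such control have to assume (Q), which is more restrictive both for approximation and for optimization.

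Several questions remain. We do not know whether Proposition 3 holds with the original threshold $1/2$. The lower bound of Theorem 3 is limited to deterministic methods, and its factors in $m$ and $\log T$ are not optimized. It would also be interesting to know whether a similar bound holds for affine restrictions of the matrix softmax itself.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

Stahl's theorem [10] gives, for $A,B\in\mathbb S^n$, a finite nonnegative measure $\mu$ supported in $[\lambda_{\min}(B),\lambda_{\max}(B)]$ such that

$$
\operatorname{tr}e^{A+tB}=\int e^{st}\,d\mu(s)\quad\text{for all }t\in\mathbb R. \tag{5}
$$

(The theorem is usually stated for semidefinite $B$; adding a multiple of the identity translates $\mu$.) Only the case $n=2$ is needed for part (b) and for Theorems 1 and 3. That case is elementary. In a suitable basis, $B$ is diagonal and $A_{12}\ge0$, so $\operatorname{tr}(e^{A/k}e^{tB/k})^k$ has the form (5), and we let $k\to\infty$.

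For $g(t)=\log\operatorname{tr}e^{A+tB}$, the derivatives $g''(t)$ and $g'''(t)$ are the second and third central moments of the probability measure proportional to $e^{st}d\mu(s)$. Hence

$$
|g'''|\le(\lambda_{\max}(B)-\lambda_{\min}(B))\,g''\le\sqrt2\|B\|\,g'',
$$

which proves (a).

The matrix $\frac12\begin{pmatrix}w_1&w_2\\w_2&-w_1\end{pmatrix}$ has eigenvalues $\pm\|w\|/2$. The first inequality above therefore gives (L) with $R=1$ for $\ell(\|w\|)$. At a point of norm $\rho$, the Hessian has the radial eigenvalue $\ell''(\rho)\le e^{-\rho}$ and the tangential eigenvalue $\ell'(\rho)/\rho$, where $\ell'(\rho)=\frac12+O(e^{-\rho})$.

Take $w=(a,0)$, $v=(0,r)$, $z=(-1,0)$ and $\rho=(a^2+r^2)^{1/2}$. Then $\|z\|_w^2\le e^{-a}$ and $\|v\|_w^2\le r^2/(2a)$. As $a\to\infty$,

$$
\|z\|_{w+v}^2\ge\frac{r^2\ell'(\rho)}{\rho^3}\sim\frac{r^2}{2a^3},
$$

and the numerator of $\mathsf G$ equals $\ell'(a)-a\ell'(\rho)/\rho\sim r^2/(4a^2)$. Both ratios tend to infinity. ∎

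### A.2 Proof of Proposition 2

Let $G(u)=F(w+u)-F(w)-u^\top F'(w)\ge0$. By convexity and the upper bound in Eq. (1),

$$
G(v\pm tz)\le\tfrac12G(2v)+\tfrac12G(\pm2tz)\le2\varphi(4)\|v\|_w^2+2t^2\varphi(2t)\|z\|_w^2,
$$

and $2\varphi(4)\le7$. By the lower bound in Eq. (1) at $w+v$,

$$
G(v\pm tz)\ge\pm t\,z^\top G'(v)+(e^{-t}+t-1)\|z\|_{w+v}^2.
$$

Choosing the sign gives Eq. (2). For $t=1$, we get $\|z\|_{w+v}^2\le20(\|v\|_w^2+\|z\|_w^2)$ for all $z$ with $R\|z\|=1$, which is Eq. (3). ∎

### A.3 Proof of Proposition 3

We first note that $F''$ is positive definite everywhere. Otherwise, by (L), $F$ would be affine on some line. A convex function on $\mathbb R^p$ that is affine on a line is affine on all parallel lines, which contradicts $\lambda(w)>0$. In particular, there is at most one minimizer.

Write $\nu=\nu(w)$ and $\delta=\delta(w)$, and assume $\nu>0$, the other case being trivial. If $\|u\|_w=4\nu$, then $R\|u\|\le4\delta\le1$, and Eq. (1) gives $F(w+u)-F(w)\ge-4\nu^2+16\nu^2/e>0$. A minimizer thus exists inside this ellipsoid, which proves the first inequality.

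Let $v=w^+-w$, $w_t=w+tv$ and $H_t=F''(w_t)$. Condition (L) implies

$$
|F'''(w_t)[u,u,u]|\le R\lambda(w_t)^{-1/2}\|u\|_{w_t}^3.
$$

This bound involves a single Euclidean norm. A symmetric trilinear form bounded on the diagonal of a Euclidean ball obeys the same bound off the diagonal [2, Appendix 1]. Hence

$$
|F'''(w_t)[v,z,z]|\le\omega(t)\|z\|_{w_t}^2,\qquad \omega(t)=R\lambda(w_t)^{-1/2}\|v\|_{w_t}.
$$

With $a(t)=\int_0^t\omega$, we obtain $e^{-a(t)}H_0\preccurlyeq H_t\preccurlyeq e^{a(t)}H_0$. It follows that $a'\le\delta e^a$, so $e^{a(t)}\le(1-\delta t)^{-1}\le4/3$ on $[0,1]$.

Since $F'(w^+)=\int_0^1(H_t-H_0)v\,dt$,

$$
\|H_0^{-1/2}F'(w^+)\|\le\nu\int_0^1\frac{\delta t}{1-\delta t}\,dt\le\frac23\delta\nu.
$$

Thus $\nu(w^+)\le(4/3)^{1/2}\frac23\delta\nu$ and $\lambda(w^+)\ge\frac34\lambda(w)$, which gives $\delta(w^+)\le\frac89\delta^2$. Applying the first inequality at $w^+$, we get $\|w^+-w^*\|_w\le4(4/3)^{1/2}\nu(w^+)\le\frac{32}9\delta\nu$. ∎

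## B Proof of Theorem 1

### B.1 Upper bounds

Normalize $z$ so that $R\|z\|=1$, and let $x=\|v\|_w^2/\|z\|_w^2$. Then $x\le\bar x:=r^2\kappa$, and $\bar x\ge\sqrt\kappa\ge e^2$. Since $|z^\top F''(w)v|\le\|z\|_w\|v\|_w$, Eq. (2) gives

$$
\max\big\{t\sqrt x\,(\mathsf G-1),\ (e^{-t}+t-1)\mathsf H\big\}\le7x+2t^2\varphi(2t)\le7x+\tfrac12e^{2t}.
$$

For $t\ge1$, we have $e^{-t}+t-1\ge t/e$. The choice $t=\frac12\log\bar x$ thus gives $\mathsf H\le C\bar x/\log\bar x$.

If $x\le e^2$, the choice $t=\sqrt x$ gives $\mathsf G\le8+2\varphi(2e)$. Otherwise, $t=\frac12\log x$ gives $\mathsf G\le1+15\sqrt x/\log x$. As $\sqrt x/\log x$ increases on $[e^2,\infty)$, we have $\mathsf G\le C\sqrt{\bar x}/\log\bar x$ in both cases. We conclude with $\log\bar x\ge\frac12\log\kappa$.

### B.2 Extension from a ball

Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We say that a function is *$M$-bounded* on a set if its derivatives of orders $0$ to $3$ along unit vectors are bounded there by $M$ in absolute value.

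**Lemma 1.** *There is a universal constant $C_0$ with the following property. Let $B\ge2$ and let $f$ be smooth near the ball $\|w\|\le B+1$. Assume that on this ball $f$ is convex, is $M$-bounded and satisfies* (L) *with $R=2$. If $\varepsilon\ge C_0Me^{-B/2}$, then*

$$
F(w)=\chi(\|w\|-B)f(w)+\varepsilon\cosh\|w\|
$$

*is convex and satisfies* (L) *with $R=3$ on $\mathbb R^p$. The first term is taken to be zero outside the ball.*

**Proof.** Let $\Psi(w)=\cosh\|w\|$. Along a line of unit speed, after a shift of $t$,

$$
2\Psi=2\cosh\sqrt{a^2+t^2}=\operatorname{tr}\exp\begin{pmatrix}t&a\\a&-t\end{pmatrix}.
$$

By Eq. (5), this equals $\int_{-1}^1e^{st}d\mu(s)$, so $\Psi$ satisfies (L) with $R=1$. Moreover, at a point of norm $\rho$, we have $\Psi''\succcurlyeq\frac{\sinh\rho}{\rho}I\succcurlyeq\frac12e^{\rho/2}I$.

The claim follows for $\|w\|<B$ and for $\|w\|>B+1$. In between, the first term of $F$ is $C_1M$-bounded, with $C_1$ universal. Take $C_0=4C_1$, and let dots denote derivatives along a unit vector. Then $C_1M\le\frac12\varepsilon\ddot\Psi$. Hence $\ddot F\ge\frac12\varepsilon\ddot\Psi$ and $|\dddot F|\le\frac32\varepsilon\ddot\Psi\le3\ddot F$. ∎

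### B.3 Lower bounds

We use a variant of the quadratic-over-linear function, whose regularity along lines is familiar from the theory of compatible functions in [2]. Let $B=4\log\kappa$ and

$$
f(x,y)=\frac{x^2}{s(y)},\qquad s(y)=1-\frac1{4B}\log\frac{1+e^y}2.
$$

For $|y|\le2B$, we have

$$
\tfrac12\le s\le\tfrac32,\qquad |s'|\le\frac1{4B},\qquad 0\le-s''\le\frac1{16B},\qquad |s'''|\le|s''|.
$$

Along a line of unit speed, put $\zeta=x/s$. Using $\ddot x=0$, we get

$$
\ddot f=2s\dot\zeta^2-\zeta^2\ddot s,\qquad \dddot f=-6\dot s\dot\zeta^2-6\zeta\dot\zeta\ddot s-\zeta^2\dddot s.
$$

Thus $\ddot f=P_1+P_2$ with $P_1=2s\dot\zeta^2\ge0$ and $P_2=\zeta^2|\ddot s|\ge0$, and

$$
|\dddot f|\le\frac{3|\dot s|}{s}P_1+3\Big(\frac{|\ddot s|}{2s}\Big)^{1/2}(P_1+P_2)+P_2\le2\ddot f.
$$

The function $f$ is $CB^2$-bounded on the ball of radius $B+1$. Since $e^{-B/2}=\kappa^{-2}$, Lemma 1 applies with $\varepsilon=2/(\kappa-1)$ once $\kappa\ge C$.

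The resulting $F$ has $F'(0)=0$ and $F''(0)=\operatorname{Diag}(2+\varepsilon,\varepsilon)$, whose condition number is $\kappa$. Take $w=0$, $v=(r/3,0)$ and $z=(0,1)$. From $s(0)=1$, $s'(0)=-1/(8B)$ and $s''(0)=-1/(16B)$, we obtain

$$
z^\top F'(v)=\frac{r^2}{72B},\qquad z^\top F''(v)z\ge\frac{r^2}{144B}.
$$

Therefore $\mathsf G=r/\big(24B\sqrt{\varepsilon(2+\varepsilon)}\big)$ and $\mathsf H\ge r^2/(144B\varepsilon)$, which are the required lower bounds. ∎

## C Proof of Theorem 2

We denote by $E_{ij}$ the matrix units.

**Bounds on $\omega_{\rm L}$.** The matrix softmax is a $(\log n)$-smoothing, so the upper bound follows from Proposition 1.

Conversely, let $F$ be a $\Delta$-smoothing satisfying (L). The convex function $F(tI)-t$ is bounded, hence constant. So $\operatorname{tr}F'(0)=1$, and $F'(0)_{jj}\le1/n$ for some $j$. The convex function $g(t)=F(tE_{jj})$ is bounded as $t\to-\infty$, and therefore

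$$
g'(t)=\int_{-\infty}^tg''(u)\,du\ge g''(t)\int_{-\infty}^te^{-R(t-u)}du=\frac{g''(t)}R.
$$

It follows that $g'(t)\le e^{Rt}/n$ for $t\ge0$. At $t=(\log n)/R$, we get $t-\Delta\le g(t)-g(0)\le(1-1/n)/R$, which is the lower bound.

**Proof of Eq. (4).** By scaling, we may take $\Delta=1$ and $r\le1$. Averaging $F(OXO^\top)$ over orthogonal matrices $O$ preserves the assumptions, so we may also assume that $F$ is invariant under conjugation.

Let $X=\operatorname{Diag}(6,x_2,\dots,x_n)$ with all $|x_i|\le2$. By invariance under changes of signs, $F'(X)$ is a diagonal matrix $\operatorname{Diag}(\pi_1,\dots,\pi_n)$. Fix $j\ge2$ and let $d=6-x_j\in[4,8]$. The matrix $X+2(E_{jj}-E_{11})$ has largest eigenvalue $4$. Convexity thus gives $6+2(\pi_j-\pi_1)\le5$, that is, $\pi_1-\pi_j\ge1/2$.

Let $O_\theta$ be the rotation of angle $\theta$ in the coordinates $(1,j)$, let $X_\theta=O_\theta XO_\theta^\top$, and let $S=E_{1j}+E_{j1}$. Differentiating $F'(X_\theta)=O_\theta F'(X)O_\theta^\top$ at $\theta=0$ shows that $S$ is an eigenvector of $F''(X)$, with eigenvalue $(\pi_1-\pi_j)/d\ge1/(2d)$. As $F''(X)$ is positive semidefinite and $\|S\|^2=2$, invariance gives

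$$
\|E_{jj}\|_{X_\theta}^2=\|O_\theta^\top E_{jj}O_\theta\|_X^2\ge\frac{\big(\operatorname{tr}SO_\theta^\top E_{jj}O_\theta\big)^2}{4d}=\frac{\sin^2\theta\cos^2\theta}{d}.
$$

We have $\|X_\theta-X\|=\sqrt2\,d\,|\sin\theta|$, and we choose $\theta$ so that this equals $r$. Then $\sin^2\theta=r^2/(2d^2)\le1/32$, and

$$
K\|E_{jj}\|_X^2\ge\|E_{jj}\|_{X_\theta}^2\ge\frac{31}{32}\cdot\frac{r^2}{2d^3}\ge\frac{r^2}{1100}.
$$

This holds for every $j\ge2$ at every point of the cube $[-2,2]^{n-1}$. Starting from its center, move the coordinates one at a time to $2$ or $-2$, following the sign of the current partial derivative. Each move increases $F$ by at least $r^2/(550K)$. Since $6\le F\le7$ on the cube, we get $(n-1)r^2/(550K)\le1$, which is Eq. (4).

**Lower bound on $\omega_{\rm Q}$.** Assume (Q). If $R\Delta\ge2$, we apply Eq. (4) with $r=2/R$ and $K=e^2$. This gives $(R\Delta)^2\ge4(n-1)/(550e^2)\ge(n-1)/32^2$. If $R\Delta<2$, the bound on $\omega_{\rm L}$ forces $n\le20$, and it also gives $R\Delta\ge\log2-\frac12>\sqrt{19}/32$.

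**Upper bound on $\omega_{\rm Q}$.** Consider the convex function

$$
F(X)=\min_{u>\lambda_{\max}(X)}\big\{u+\operatorname{tr}(uI-X)^{-1}\big\}.
$$

The choice $u=\lambda_{\max}(X)+\sqrt n$ shows that $\lambda_{\max}\le F\le\lambda_{\max}+2\sqrt n$. The minimizer $u(X)$ is determined by $\operatorname{tr}Y^{-2}=1$, where $Y=u(X)I-X$. In particular $Y\succcurlyeq I$, and $u$ and $F$ are smooth by the implicit function theorem. The function $u$ is nondecreasing in each eigenvalue and $u(X+tI)=u(X)+t$, so $|u(X+V)-u(X)|\le\|V\|_{\rm op}$. The Hessian of a partial minimum is a Schur complement, which here reads

$$
\|Z\|_X^2=\min_{t\in\mathbb R}\ 2\operatorname{tr}\big[Y^{-2}(tI-Z)Y^{-1}(tI-Z)\big]. \tag{6}
$$

Let $\tilde Y\succcurlyeq I$ correspond to $X+V$, and let $\beta=1+2\|V\|_{\rm op}$. From $\|Y-\tilde Y\|_{\rm op}\le\beta-1$, we get $Y\preccurlyeq\beta\tilde Y$ and $\|Y\tilde Y^{-1}\|_{\rm op}\le\beta$. Hence $\tilde Y^{-1}\preccurlyeq\beta Y^{-1}$ and $\tilde Y^{-2}\preccurlyeq\beta^2Y^{-2}$.

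For symmetric $W$, the quantity $\operatorname{tr}(AWBW)$ is monotone in each of $A,B\succcurlyeq0$. Eq. (6) thus gives $F''(X+V)\preccurlyeq\beta^3F''(X)\preccurlyeq e^{6\|V\|_{\rm op}}F''(X)$. This is (Q) with $R=6$, so $\omega_{\rm Q}(n)\le12\sqrt n$. ∎

## D Proof of Theorem 3

### D.1 Upper bounds

**Under (Q).** With $H=F''(0)$, we have $e^{-1}H\preccurlyeq F''\preccurlyeq eH$ on the unit ball. Starting from $0$, we move from $w$ to a minimizer over this ball of

$$
u\mapsto F'(w)^\top(u-w)+\tfrac e2(u-w)^\top H(u-w).
$$

Comparison with $u=w+e^{-2}(w^*-w)$ shows that each step multiplies the error by at most $1-e^{-2}$.

**Under (L).** Suppose that $\|w\|\le1$ and that $F(w)-F(w^*)\le\eta$ for a known $\eta$. For $g(t)=F(w+t(w^*-w))$, we have $g'(1)=0$, and so

$$
\eta\ge\int_0^1tg''(t)\,dt\ge g''(0)\int_0^1te^{-2t}dt\ge\tfrac17\|w^*-w\|_w^2.
$$

We query the Hessian at $w$ and put $P=F''(w)+7\eta I$. The convex set $\mathcal C=\{u:\|u\|\le1,\ \|u-w\|_w^2\le7\eta\}$ contains $w^*$, and $(w^*-w)^\top P(w^*-w)\le35\eta$. By Eq. (3), $F''\preccurlyeq20P$ on $\mathcal C$.

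We use the following guarantee [14, Theorem 2]. If a convex function is $\beta$-smooth for a Euclidean norm on a closed convex set, then $k$ gradients at points of that set, the first at the starting point, give error at most $2\beta D^2/k^2$. Here $D$ is the initial distance to a minimizer. In the norm defined by $P$, this yields a point of $\mathcal C$ with error at most $1400\eta/k^2$. Running $m$ such stages with $k=\lfloor T/m\rfloor\ge T/(2m)$ proves the upper bound.

### D.2 Lower bound

**The basic quadratic.** Let $N=2(T+1)$. For $x\in\mathbb R^N$, with the convention $x_{N+1}=0$, define

$$
q(x)=\frac12\sum_{i=1}^N\big(x_i-x_{i+1}-N^{-3/2}\big)^2.
$$

This function vanishes at the point $x^*$ with $x_i^*=N^{-3/2}(N+1-i)$. We have $\|x^*\|\le1$ and $q(0)=1/(2N^2)$. Consider the linear form

$$
\xi(x)=\sum_{i>N/2}x_i\Big/\sum_{i>N/2}x_i^*.
$$

Its denominator is at least $\sqrt N/8$, so $|\xi(u)|\le6\|u\|$. By the Cauchy–Schwarz inequality, $\|u\|^2\le N^2\sum_i(u_i-u_{i+1})^2$. Applying both bounds to $u=x-x^*$ gives

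$$
q(x)\ge\tau(1-\xi(x))^2,\qquad \tau=\frac1{72N^2}. \tag{7}
$$

In particular, $q_0=q-\tau(1-\xi)^2$ is a nonnegative quadratic, and is therefore convex.

**Nested quadratics.** Let $w=(w_0,\dots,w_m)$ with blocks in $\mathbb R^{2N}$, and let $U_0,\dots,U_m\in\mathbb R^{2N\times N}$ have orthonormal columns. Put $\xi_j=\xi(U_j^\top w_j)$ and $y_j=(w_{j+1},\dots,w_m)$. With $\chi$ as in Appendix B.2, let

$$
b(t)=\chi(2t-1),\qquad h(t)=1-\chi(2t).
$$

Thus $h$ goes from $0$ to $1$ on $[0,\frac12]$, and $b$ then goes from $1$ to $0$ on $[\frac12,1]$. Let $\Lambda\ge1$ and $\gamma=c_1\Lambda^{-3}$, where $c_1$ is a small universal constant. Define $f_m=q(U_m^\top w_m)$ and, for $j<m$,

$$
f_j(w_j,y_j)=q(U_j^\top w_j)+\tau\gamma\,b(\xi_j)^2\|y_j\|^2+\tau\gamma^2h(\xi_j)f_{j+1}(y_j). \tag{8}
$$

**Lemma 2.** *On the ball of radius $\Lambda$, each $f_j$ is convex, is $10\Lambda^2$-bounded, and satisfies* (L) *with $R=1/\Lambda$.*

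**Proof.** We use downward induction. The term $q(U_j^\top w_j)$ is a convex quadratic and is $8\Lambda^2$-bounded, which settles $j=m$. For $j<m$, the other terms in Eq. (8) are $C\gamma\Lambda^2$-bounded, so $f_j$ is $10\Lambda^2$-bounded when $c_1$ is small.

Consider a line of unit speed, and drop the index on $\xi_j$ and $y_j$. We have $|\dot\xi|\le6$, $\|\dot y\|\le1$ and $\|y\|\le\Lambda$. Let $W=\dot\xi^2+\gamma b^2\|\dot y\|^2$.

If $\xi\ge\frac12$, then $f_j=q_0+\tau\Gamma+\tau\gamma^2f_{j+1}$, where $\Gamma=(1-\xi)^2+\gamma b^2\|y\|^2$. We use the product rule together with $|(b^2)'|\le Cb$ and $\gamma b|\dot\xi|\|\dot y\|\le\sqrt\gamma\,W$. For small $c_1$, this gives

$$
\ddot\Gamma\ge2W-C\gamma\big(\Lambda b|\dot\xi|\|\dot y\|+\Lambda^2\dot\xi^2\big)\ge\big(2-C\sqrt\gamma\Lambda-C\gamma\Lambda^2\big)W\ge W,
$$

$$
|\dddot\Gamma|\le C\gamma\big(b|\dot\xi|\|\dot y\|+\Lambda^2\dot\xi^2\big)\le C\big(\sqrt\gamma+\gamma\Lambda^2\big)W\le W/\Lambda.
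$$

Each of the three terms of $f_j$ thus has nonnegative second derivative and satisfies (L) with $R=1/\Lambda$.

If $\xi\le\frac12$, then $b=1$ and

$$
f_j=q_0+\tau\big[(1-\xi)^2+\gamma\|y\|^2+\gamma^2h(\xi)f_{j+1}(y)\big].
$$

The second and third derivatives of the last term in the bracket are bounded by $C\gamma^2\Lambda^2(\dot\xi^2+\|\dot y\|^2)\le C\gamma\Lambda^2W\le W/\Lambda$. The bracket therefore has second derivative at least $W$, and third derivative at most $W/\Lambda$ in absolute value. ∎

All terms in Eq. (8) are nonnegative, and $f_0$ vanishes at $w^\circ=(U_0x^*,\dots,U_mx^*)$, whose norm is at most $\sqrt{m+1}$. Let $\theta=\tau\gamma^2\le1$. At every point,

$$
\xi_j=0\text{ for some }j\quad\Longrightarrow\quad f_0\ge\tau\theta^m/4. \tag{9}
$$

Indeed, let $i$ be the first index with $\xi_i\le\frac12$. All earlier factors $h$ equal $1$, so $f_0\ge\theta^if_i\ge\theta^i\tau/4$ by Eq. (7).

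**Resisting oracle.** Fix a deterministic method querying $f_0$, and treat its output as query number $T+1$. We construct matrices $U_j$ for which the output satisfies the premise of Eq. (9).

The columns of each $U_j$ are chosen in order. Each new column is taken orthogonal to the previous ones and to the $j$-th blocks of all queries made so far, including the current one. This is possible because there are fewer than $2N$ constraints.

Suppose that $j\le m$ Hessians were requested before the current query, and that $U_0,\dots,U_{j-1}$ are fully chosen. We choose one more column of $U_j$, say the $k$-th, where $k\le T+1=N/2$. Whatever the later choices, the coordinates $k,\dots,N$ of $U_j^\top w_j$ vanish at the current query. Hence $\xi_j=0$, and the gradient of $q$ is supported on its first $k$ coordinates.

At $\xi_j=0$, the function $f_j$ has the same value and derivatives as $q(U_j^\top w_j)+\tau\gamma\|y_j\|^2$, where $y_m$ is empty. The value and the gradient of $f_0$ are thus determined by the columns already chosen. If the Hessian is requested, we choose all remaining columns of $U_j$. This determines the Hessian of $f_0$ without involving $U_{j+1},\dots,U_m$.

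At the end, we complete all matrices by the same rule. All answers agree with the resulting $f_0$, and the output has $\xi_j=0$ for some $j$.

**Normalization.** Let $\sigma=3\sqrt{m+1}$, $B=C_2m\log(2T)$ and $\Lambda=\sigma(B+1)$. Set

$$
f(w)=N^2f_0(\sigma w),\qquad \varepsilon=\theta^m/1152.
$$

On the ball of radius $B+1$, the function $f$ is convex, satisfies (L) with constant $\sigma/\Lambda\le1$, and is $M$-bounded with $M=10N^2\sigma^3\Lambda^2$. Since $m\le T$,

$$
\log(C_0M/\varepsilon)\le Cm\log(2T\Lambda)\le C(1+\log C_2)\,m\log(2T).
$$

This is at most $B/2$ for a large enough universal $C_2$. Lemma 1 then provides a function $F$ satisfying (L) with $R=3$ on the whole space.

We have $F\ge\varepsilon\cosh\|\cdot\|$, with equality at $w^\circ/\sigma$, whose norm is at most $1/3$. Hence $F$ has a minimizer of norm at most $1/3$, and $0\le\min F\le2\varepsilon$. Also $F(0)=\frac12+\varepsilon\le1$. The function $F(\cdot/3)$ therefore belongs to the class considered in Theorem 3.

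Each query to $F(\cdot/3)$ can be answered from one query of the same type to $f_0$, so the resisting oracle applies. By Eq. (9), the rescaled output $\hat w$ satisfies $f(\hat w)\ge4\varepsilon$. If $\|\hat w\|\le B$, then $F(\hat w)\ge4\varepsilon$. Otherwise $F(\hat w)\ge\varepsilon\cosh2\ge3\varepsilon$. In both cases the error is at least $\varepsilon$. Finally,

$$
\theta=\frac{c_1^2}{72N^2\Lambda^6}\ge\frac{c}{T^2m^9\log^6(2T)},
$$

which proves the lower bound. ∎
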